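# The Exact Number of Constant Interventions Needed to Disentangle Causal Effects from Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent confounders are usually regarded as an obstacle to causal discovery. In the SEM-ICA model of Liu et al., $m$ independent non-Gaussian confounders act on a linear acyclic system of $n$ observables. The model is identified by $n$ experiments, each fixing one observable at a constant. We determine how far this number can be lowered when an experiment may fix several observables. For $n\ge9$ and $0\le m\le n$, some design with $K$ experiments identifies every acyclic system, for generic mixing matrices and intervention values, if and only if
$$n\le\max_{0\le w\le K}\ \min\left\{\binom Kw,\ (m+1)(K-w)+1\right\}.$$
Thus confounders divide the number of experiments by about $m+1$, until it reaches the Sperner bound. With one confounder, triangle-free Laman graphs are optimal designs. The latent factors may be identically distributed, and they need not be matched across experiments in advance. Adaptivity and knowledge of the causal order together save only $O(\log K)$ experiments, whatever the true model.

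## 1 Introduction

Interventions separate causation from confounding, but each new experimental condition has a cost. Often the available intervention is also very simple: a controller holds some variables at set points while the rest of the system responds. We ask how many such conditions are needed.

Liu et al. [1] studied this setting for a linear structural equation model (SEM) whose confounders follow an independent component analysis (ICA) model. They recover the parameters from $n$ single-target interventions and give a worst-case lower bound of the same order. Their method rests on the invariance of the confounders across experiments. We measure exactly how many experiments this invariance can save.

**Constant and randomized interventions.** Suppose the targets of an experiment are randomized independently in each sample. A linear model with arbitrary confounding is then identified once every ordered pair of variables is separated by some experiment [2]. This takes the least $K$ with $\binom K{\lfloor K/2\rfloor}\ge n$ [3, 4], which we call the Sperner bound. A constant intervention is weaker. Its mean response reveals only one linear combination of the effects of its targets.

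**Confounders as a source of equations.** Fixing a variable also stops it from transmitting the fluctuations of the confounders. Fourth moments reveal the resulting change for each confounder separately. An experiment therefore supplies $m+1$ equations for each variable that it leaves free. The difficulty is to make these equations independent for all variables at once, without knowing the graph or which recovered factor is which.

**Theoretical guarantees.** Define
$$K^*(n,m)=\min\left\{K:\ \binom Kw\ge n\ \text{ and }\ (m+1)(K-w)\ge n-1\ \text{ for some } w\right\}.\tag{1}$$
A design is *universal* if it identifies every acyclic system for almost all mixing matrices and intervention values (Definition 2.1).

> **Main Theorem.** For $n\ge 9$ and $0\le m\le n$, the smallest universal design has exactly $K^*(n,m)$ experiments.

This is the combination of Theorems 5.1–5.3. Theorem 5.4 shows that no individual model can be identified with substantially fewer experiments. All results concern identification from exact distributions. Remark 1 explains the role of the noise in the lower bounds.

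## 2 Problem Setup

We write $[n]=\{1,\dots,n\}$ and $r=m+1$. Row $i$ of $A$ is $a_i$, and row $i$ of $I-B$ is $\ell_i$. For $F\subseteq[K]$, the space $\mathbb R^F\subseteq\mathbb R^K$ consists of the vectors supported on $F$.

### 2.1 The SEM-ICA Model

The observables $X\in\mathbb R^n$ and confounders $H\in\mathbb R^m$ satisfy
$$X=AH+BX+N,$$
where $n\ge2$ and $0\le m\le n$ are known.

**Assumption 1.**

- The mixing matrix $A$ has full column rank.
- The causal matrix $B$ is *acyclic*: it is strictly lower triangular in some unknown causal order.
- The coordinates of $H$ are independent and centered, with finite nonzero fourth cumulants $\kappa_k$. We scale them so that $\kappa_k=\pm1$. The law of $H$ is the same in all experiments.
- The noise $N$ is centered Gaussian and independent of $H$. Its covariance is unknown, may be singular, and may vary between experiments.

### 2.2 Interventions

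A *design* is a list of target sets $S_1,\dots,S_K\subseteq[n]$. Experiment $e$ fixes $X_i$ at a known value $\lambda_{e,i}$ for each $i\in S_e$. The other variables are *free*, and for them we put $\lambda_{e,i}=0$. Observational data has index $e=0$, with $S_0=\emptyset$, and is not counted in $K$.

Let $A_e$ and $B_e$ be obtained by zeroing the rows in $S_e$. Let $N_e$ be the noise in experiment $e$, set to zero on $S_e$. We observe the law of
$$Y_e=\mu_e+D_eH+(I-B_e)^{-1}N_e,\qquad \mu_e=(I-B_e)^{-1}\lambda_e,\qquad D_e=(I-B_e)^{-1}A_e.\tag{2}$$
Following [1], we call $D_e$ a *response matrix* and write $C=D_0$.

**Definition 2.1.** The experiments *identify* a model if every model that satisfies Assumption 1 and gives the same laws of $Y_0,\dots,Y_K$ has the same $B$, and the same $A$ up to the order and signs of its columns. A design is *universal* if, for every acyclic $B$ and Lebesgue-almost every $(A,\lambda)$, it identifies every model with these matrices.

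The *signature* of variable $i$ is $F_i=\{e\in[K]:i\in S_e\}$, with indicator vector $f_i\in\{0,1\}^K$. The signatures determine the design.

## 3 Tensor Decomposition under Several Targets

Gaussian noise does not contribute to fourth cumulants. The fourth cumulant tensor of $Y_e$ is therefore $\sum_k\kappa_kd_k^{\otimes4}$, where $d_1,\dots,d_m$ are the columns of $D_e$ [5]. An experiment may leave fewer than $m$ variables free, so this decomposition may be overcomplete.

**Lemma 3.1.** *Fix an acyclic $B$ and an experiment $e$ with $p$ free variables, where $m\le\binom p2+1$. For almost every $A$, any model giving the same law of $Y_e$ has response matrix $D_e\Pi_e$ for some signed permutation matrix $\Pi_e$.*

## 4 Causal Effects Identification

If $j$ is free in experiment $e$, then $\ell_j\mu_e=0$ and $\ell_jD_e=a_j=\ell_jC$. Placing the corresponding blocks side by side gives
$$\ell_j\,R(j)=0,\qquad R(j):=\big[\,\mu_e,\ \ D_e-C\,\big]_{e\in[K]\setminus F_j}\in\mathbb R^{n\times r(K-|F_j|)}.\tag{3}$$
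Entry $j$ of $\ell_j$ equals one. Hence (3) consists of $r(K-|F_j|)$ equations in $n-1$ unknowns.

> **Algorithm 1.**
>
> *Step 1.* Take the design of Theorem 5.2, and draw the values $\lambda$ once from a density.
>
> *Step 2.* Compute each $\mu_e$. Obtain each $D_e$, up to a signed column permutation, by tensor decomposition.
>
> *Step 3.* Search over signed column permutations of $D_1,\dots,D_K$ until the systems (3) have an acyclic solution $B$.
>
> *Step 4.* Return $B$ and $A=(I-B)C$.

Step 3 is the exhaustive matching proposed in [1], but it needs a new justification. In an optimal design the systems (3) can be square, so a wrong matching need not make them inconsistent. We show that, for our designs, a wrong matching has no *acyclic* solution.

## 5 Recovery Guarantees

Proofs appear in the appendices.

### 5.1 Unique Recovery

We use three conditions on a design. In the first two, $j$ is any variable, $V$ is any subspace with $\mathbb R^{F_j}\subseteq V\subseteq\mathbb R^K$, and $d=\dim V-|F_j|$.

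- **(C1)** At most $rd$ indices $i\ne j$ have $f_i\in V$.
- **(C2)** If $m\ge1$, $d\ge1$ and $e\in[K]\setminus F_j$, then fewer than $rd$ indices $i\in S_e$ have $f_i\in V$.
- **(C3)** In every experiment, the number $p$ of free variables satisfies $m\le\binom p2+1$.

**Theorem 5.1 (Unique recovery).** *Every design satisfying (C1)–(C3) is universal.*

### 5.2 Optimal Designs

A simple graph on $[K]$ defines a design whose experiments are the vertices and whose variables are the edges. Each experiment fixes the edges at its vertex. The graph is *Laman-sparse* if any $s\ge2$ vertices span at most $2s-3$ edges. It is a *Laman graph* if it also has $2K-3$ edges. Laman graphs are the generically minimally rigid graphs in the plane [6].

**Theorem 5.2 (Construction).**

*(i) For $m=1$, every triangle-free Laman-sparse graph satisfies (C1)–(C3).*

*(ii) For $n\ge9$ and $0\le m\le n$, some design with $K^*(n,m)$ experiments satisfies (C1)–(C3).*

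### 5.3 Necessary Conditions on Interventions

**Theorem 5.3 (Exact lower bound).** *Every design with $K<K^*(n,m)$ has a variable $j$ with the following property. For all values $\lambda$, every model in which $X_j$ has no children is unidentified. Its matrices $(A,B)$ lie on a line of indistinguishable models, along which only the equation for $X_j$ changes.*

In particular, the failure occurs for complete acyclic graphs with generic weights, and the competing models can be arbitrarily close to the true one.

**Theorem 5.4 (Lower bound for every model).** *Suppose $K$ experiments identify some model, even just among the models sharing one of its causal orders. Then*
$$K^*(n,m)\le K+4\log_2(K+1)+2 .$$

Here the targets and values may depend on the true model. The bound therefore covers adaptive experiments.

**Remark 1 (Noise).** The competitors constructed for Theorems 5.3 and 5.4 are noiseless whenever the true model is. Hence the Main Theorem is unchanged for the noiseless class, which is also the setting of the lower-bound proof in [1]. It is likewise unchanged if all experiments share one possibly singular noise law. We do not claim the lower bounds when the noise is promised to be both nonsingular and invariant, since covariances then carry further information.

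## 6 Examples

**Values of $K^*$.** Formula (1) gives the following counts.

| $m$ | 0 | 1 | 2 | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|---|---|
| $n=100$ | 100 | 52 | 35 | 19 | 12 | 9 | 9 |
| $n=1000$ | 1000 | 502 | 335 | 169 | 93 | 50 | 14 |

In general $K^*=\Theta\big(n/(m+1)+\log n\big)$. It equals the Sperner bound once $m+1\ge2n/\log_2n$.

**The Laman condition is necessary.** Let $m=1$ and $B=0$. Suppose $s\ge2$ vertices of a graph design span at least $2s-2$ edges, and let $j$ be one of these edges. The others index at least $2s-3$ rows of $R(j)$, all supported on the same $2(s-2)$ columns. These rows are dependent, so identification fails by Lemma D.1. Thus *for one confounder, a triangle-free graph is universal exactly when it is Laman-sparse.*

**A wrong matching can fit the data.** Take a tree on $[K-1]$, with $K\ge3$, and join all its vertices to $K$. This is a Laman graph. Let $m=1$, $B=0$ and $N=0$, and let $H$ be symmetric. For each tree edge $uv$, replace the equation $X_{uv}=a_{uv}H$ by
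$$X_{uv}=-a_{uv}H+bX_{uK}+b'X_{vK},$$
where
$$b\,a_{uK}+b'a_{vK}=2a_{uv},\qquad b\,\lambda_{K,uK}+b'\lambda_{K,vK}=0.$$
These two equations are solvable for almost every $(A,\lambda)$. The new model reproduces $Y_0,\dots,Y_{K-1}$ exactly, and reproduces $Y_K$ with $-H$ in place of $H$. The design satisfies (C1) and (C3) by Appendix C.1, so (C2) cannot be omitted.

**Genericity of $A$ is needed.** Let $1\le m<n$, and let the first $n-m$ variables in causal order have zero rows in $A$. Their rows in each $D_e$ vanish. If $j$ is the next variable, their rows in $R(j)$ are therefore supported on at most $K$ columns. By Lemma D.1, identification requires $K\ge n-m$.

## 7 Related Work

**Single-target interventions:** The model, the response matrices and the matching search come from [1]. More recently, Hou, Park and Li [7] showed that one intervention per variable is sufficient, and necessary in the worst case, for their inferential target under latent variables and selection. Zhang and Li [8] proved a corresponding result for confounded linear models observed through counts. Our bounds allow arbitrary target sets and give the exact dependence on $m$.

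**Multi-target interventions:** The closest exact result is the pair condition of Hyttinen, Eberhardt and Hoyer [2, 3], combined with Spencer's theorem [4]. The obstruction $F_i\subseteq F_j$ in Appendix D is the failure of their condition. Polylogarithmic designs for sparse confounded graphs appear in [9, 10]. These works count target sets, whose variables may take many values, whereas each of our experiments uses one vector of values. Other methods exploit changes in the exogenous distribution across environments [11, 12].

**Rank conditions and matroids:** Counting equations in (3) is analogous to the order condition for simultaneous equations [13]. Gross and Blüthgen [14] use flows and matroids to study identifiability from perturbation responses. Certifying generic rank by a matroid partition and a block specialization is a method from rigidity theory [15]. The counts in (C1) are linear-algebraic analogues of those defining sparse hypergraphs [16]. Our proofs also use four published theorems [17–20], stated where they are needed.

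## 8 Conclusion and Discussion

Under constant interventions, each invariant confounder contributes one additional equation per free variable and experiment. Suitable designs make full use of these equations, even when the confounders are unlabeled, and this gives the exact count (1). We have not analyzed sample complexity, and Algorithm 1 uses exhaustive search. It remains open how many additional experiments are needed for stable recovery in polynomial time.

## A Proof of Lemma 3.1

There is nothing to prove for $m=0$. For $m=1$, the equality $\kappa d^{\otimes4}=\kappa'd'^{\otimes4}$, with real vectors and $\kappa,\kappa'\in\{\pm1\}$, gives $d'=\pm d$.

Let $m\ge2$, so that $p\ge2$. We use the quartic case of [17, Theorem 1.1]:

> Suppose $m<\binom{p+3}4/p$ and $(p,m)\ne(4,8)$. For $(x_1,\dots,x_m)$ outside a proper algebraic subset of $(\mathbb C^p)^m$, the tensor $\sum_k x_k^{\otimes4}$ has symmetric rank $m$, and its $m$ rank-one summands are unique up to order.

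The hypotheses hold because
$$\frac1p\binom{p+3}4-\binom p2-1=\frac{(p-1)(p^2-5p+18)}{24}>0$$
and $\binom42+1<8$.

Let $U$ be the set of free variables. The rows of $D_e$ outside $U$ vanish in every model. The rows in $U$ form $(I-B_{UU})^{-1}A_U$, which is a surjective linear function of $A$.

Absorb a complex fourth root of $\kappa_k$ into column $k$. A nonzero complex polynomial vanishes on a null set of real points, and there are finitely many sign patterns $\kappa$. Hence the summands $\kappa_kd_k^{\otimes4}$ are unique for almost every $A$. As in the case $m=1$, each summand determines $d_k$ up to sign. ∎

## B Proof of Theorem 5.1

We use Horn's theorem [18]:

> A finite list of vectors can be partitioned into $r$ linearly independent, possibly empty, classes if and only if, for every $d\ge0$, each $d$-dimensional subspace contains at most $rd$ members of the list.

Fix an acyclic $B$. A *matching* is a list $\Pi=(\Pi_1,\dots,\Pi_K)$ of signed permutation matrices, with $\Pi_e=I$ whenever $S_e=[n]$. It is *wrong* if some $\Pi_e\ne I$. Define $R^\Pi(j)$ as in (3), with $D_e\Pi_e$ in place of $D_e$.

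We prove two statements for almost every $(A,\lambda)$.

**(a)** For every $j$, the rows $i\ne j$ of $R(j)$ are linearly independent.

**(b)** Let $\Pi$ be a wrong matching and $\prec$ a linear order on $[n]$. Let $j$ be the $\prec$-first variable that is free in some experiment with $\Pi_e\ne I$. Then the rows $i\preceq j$ of $R^\Pi(j)$ are linearly independent.

**These statements imply the theorem.** Consider a competing model with matrices $A',B'$ and causal order $\prec$. It has the same means $\mu_e$. Lemma 3.1 applies to each experiment by (C3), and to $e=0$ because $m\le n\le\binom n2+1$. After reordering and changing signs of the competitor's confounders, we have $C'=C$ and $D'_e=D_e\Pi_e$ for some matching $\Pi$.

Equation (3) for the competitor reads $\ell'_jR^\Pi(j)=0$ for every $j$. The vector $\ell'_j$ is nonzero and supported on $\{i\preceq j\}$. By (b), the matching is not wrong. Thus $(\ell'_j-\ell_j)R(j)=0$. Entry $j$ of $\ell'_j-\ell_j$ is zero, so (a) gives $B'=B$. Finally, $A'=(I-B')C=A$.

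**Reduction to $B=0$.** Statements (a) and (b) involve finitely many sets of rows, chosen independently of the parameters. For each set, it suffices to find a maximal minor $\Delta(A,B,\lambda)$ that is a nonzero polynomial in $(A,\lambda)$.

Suppose $\Delta(A,0,\lambda)\ne0$ at some point $(A,\lambda)$, where $A$ need not have full rank. Let $\pi(i)$ be the position of $i$ in a causal order of $B$, and put $T=\operatorname{diag}(t^{\pi(i)})$. Then $TBT^{-1}\to0$ as $t\to0$. By continuity, $\Delta(A,TBT^{-1},\lambda)\ne0$ for some $t\ne0$.

By (2), passing from $(A,TBT^{-1},\lambda)$ to $(T^{-1}A,B,T^{-1}\lambda)$ multiplies every $\mu_e$ and $D_e$, including $C$, on the left by $T^{-1}$. This only rescales the rows of $R^\Pi(j)$. Therefore $\Delta(T^{-1}A,B,T^{-1}\lambda)\ne0$. It remains to exhibit one suitable $(A,\lambda)$ for each set of rows when $B=0$.

**The rows at $B=0$.** Now $\mu_e=\lambda_e$, $D_e=A_e$ and $C=A$. The part of row $i$ of $R^\Pi(j)$ that belongs to experiment $e$ is
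$$(\lambda_{e,i},\,-a_i)\quad\text{if } e\in F_i,\qquad\qquad \big(0,\ a_i(\Pi_e-I)\big)\quad\text{if } e\notin F_i .$$
Regroup the columns into $r$ blocks, each indexed by $[K]\setminus F_j$. Block $0$ holds the means, and block $k\ge1$ holds the $k$-th latent coordinate.

Let $\bar f_i$ be $f_i$ with the coordinates in $F_j$ deleted. This deletion identifies the subspaces $V$ in (C1) and (C2) with the $d$-dimensional subspaces of $\mathbb R^{[K]\setminus F_j}$.

Suppose $\Pi_e=I$ for all $e\notin F_i$. Then we can *place $i$ in block $k$*, meaning that row $i$ equals $\bar f_i$ in block $k$ and zero elsewhere:

- For $k=0$, set $a_i=0$ and $\lambda_{e,i}=1$ for $e\in F_i$.
- For $k\ge1$, set all $\lambda_{e,i}=0$ and let $-a_i$ be the $k$-th unit vector.

These choices affect no other row.

**Proof of (a).** By (C1) and Horn's theorem, the vectors $\bar f_i$ with $i\ne j$ split into independent classes numbered $0,\dots,m$. Place the members of class $k$ in block $k$. The resulting rows are independent.

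**Proof of (b).** A wrong matching exists only if $m\ge1$. Choose $e\notin F_j$ with $\Pi_e\ne I$, and choose $a_j$ with $a_j(\Pi_e-I)\ne0$. Some block $k$ of row $j$ is then a nonzero vector $u$.

By the choice of $j$, every $i\prec j$ is a target of every wrongly matched experiment. Hence $i\in S_e$, and $i$ can be placed in any block.

Consider the list formed by $u$ and the vectors $\bar f_i$ with $i\prec j$. None of its members is zero. By (C2), a subspace of dimension $d\ge1$ contains at most $(rd-1)+1$ of them. Split the list into $r$ independent classes, numbered so that $u$ lies in class $k$. Place each $i\prec j$ in the block of its class.

The rows $i\prec j$ are independent. Row $j$ lies outside their span, because its block $k$ is $u$, which is independent of the other members of class $k$. ∎

## C Proof of Theorem 5.2

### C.1 At Most One Confounder

**Part (i).** Condition (C3) is automatic for $m=1$. Fix an edge $j=uv$ and a subspace $V\supseteq\mathbb R^{\{u,v\}}$ of dimension $2+d$.

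For (C1), split the edges $i$ with $f_i\in V$ into connected components.

- If the component containing $j$ has $s$ vertices, then $V$ contains the unit vectors of all $s$ vertices. This component has at most $2(s-2)$ edges besides $j$.
- Any other component, with $s'$ vertices, contains a spanning tree and so spans at least $s'-1$ dimensions. It has at most $2(s'-1)$ edges.

The components have disjoint supports, so $d\ge(s-2)+\sum(s'-1)$. This proves (C1), without using triangle-freeness.

For (C2), take $e\notin\{u,v\}$. At most one of $eu$ and $ev$ is an edge. The vectors of the edges at $e$ therefore remain independent after coordinates $u,v$ are deleted. At most $d<2d$ of them lie in $V$.

**Part (ii) for $m\le1$.** For $m=0$, formula (1) gives $K^*=n$. The design $F_i=\{i\}$ satisfies all three conditions.

For $m=1$ it gives $K^*=\lceil(n+3)/2\rceil\ge6$. The complete bipartite graph $K_{3,3}$ is a triangle-free Laman graph, since $\lfloor s^2/4\rfloor\le2s-3$ for $2\le s\le6$, with equality at $s=6$. Joining a new vertex to two nonadjacent vertices preserves both properties. Continue until there are $K^*$ vertices, and keep $n$ of the $2K^*-3\ge n$ edges.

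### C.2 At Least Two Confounders

Now $r\ge3$. Put $K=K^*(n,m)$, and let $w$ be the least integer with $\binom Kw\ge n$.

The integer $K'=\lceil(n+5)/3\rceil$ is at least $5$, so $\binom{K'}2\ge3K'-5\ge n$. Thus $K'$ satisfies the requirements of (1) with weight $2$, and
$$K\le(n+7)/3<n.\tag{4}$$
By (1), (4) and the minimality of $w$,
$$2\le w\le K/2,\qquad \binom K{w-1}\le n-1\le r(K-w).\tag{5}$$

Our signatures will be $n$ distinct $w$-subsets of $[K]$. We first show that every such choice satisfies (C2) and (C3). We then choose the sets to obtain (C1).

**Step 1: two counting bounds.** The theorem of Ahlswede, Aydinian and Khachatrian [19] gives the following.

> Let $1\le q\le L/2$ and $1\le d\le L-q$. A subspace of $\mathbb R^L$ of dimension at most $q+d$ contains at most $M_q(d)$ zero-one vectors with exactly $q$ ones, where
> $$M_q(d)=\binom{2d}d2^{\,q-d}\quad(d\le q),\qquad M_q(d)=\binom{q+d}q\quad(d\ge q).$$

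Direct computation gives $M_q(d+1)/M_q(d)=1+\min(d,q)/(d+1)$. For $q,d\ge2$ this is at least $1+1/d$. Consequently, for $q\ge2$,
$$M_q(d)/d\ \text{ and }\ (M_q(d)-1)/d\ \text{ are nondecreasing for } d\ge2.\tag{6}$$

For the second bound, put $\beta=\binom w{\lfloor w/2\rfloor}$, and let $V\supseteq\mathbb R^{F_j}$ have dimension $w+d$. Deleting the coordinates in $F_j$ maps $V$ onto a $d$-dimensional space. That space has at most $2^d$ zero-one vectors, since some $d$ coordinates determine the rest. Among zero-one vectors with $w$ ones, only $f_j$ maps to zero, and at most $\beta$ share any other image. Hence
$$\#\{i\ne j:f_i\in V\}\le(2^d-1)\beta.\tag{7}$$

**Step 2: lower bounds on $r$.** Suppose $w\ge3$, and let $g(L)=\binom L{w-1}/(L-w)$. For $x=L-w\ge w$,
$$\frac{g(L+1)}{g(L)}=\frac{x(x+w+1)}{(x+1)(x+2)}>1.$$
By (5),
$$r\ge g(K)\ge g(2w)=c_w,\qquad c_w:=\frac1{w+1}\binom{2w}w,\tag{8}$$
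and $r=c_w$ forces $K=2w$. Since $c_3=5$ and $c_{w+1}\ge2c_w$, we have $c_w>2^{w-1}\ge\beta$. If instead $w=2$, then $\beta=2<r$.

Thus $\beta<r$ in all cases. By (7), conditions (C1) and (C2) hold for $d\le1$.

We also have
$$M_w(w-1)\le r(w-1)+1\qquad\text{unless }(w,r)=(3,5).\tag{9}$$
For $w=2$ this reads $4\le r+1$. For $w=3$ and $r\ge6$ it reads $12\le2r+1$. For $w\ge4$ it follows from (8) and
$$\frac{(w-1)c_w}{M_w(w-1)}=\frac{(w-1)(2w-1)}{w(w+1)}\ge1.$$

**Step 3: condition (C2).** Let $d\ge2$ and $e\notin F_j$. Every $f_i$ with $i\in S_e$ lies in the hyperplane $\{x:wx_e=\sum_sx_s\}$. This hyperplane does not contain $\mathbb R^{F_j}$, so it meets $V$ in dimension $w+d-1$.

Deleting coordinate $e$ maps these $f_i$ injectively to zero-one vectors with $w-1$ ones. Hence at most $M_{w-1}(d)$ of them lie in $V$. For $w=2$ this number is $d+1<rd$. For $w\ge3$, (6) and (5) give
$$\frac{M_{w-1}(d)}d\le\frac{M_{w-1}(K-w)}{K-w}=\frac1{K-w}\binom{K-1}{w-1}<r.$$

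**Step 4: condition (C3).** Let $p=n-|S_e|$, and note that $|S_e|\le\binom{K-1}{w-1}$. Since $m\le n$, it suffices to show $n\le\binom p2+1$.

If $w=2$, then (4) gives $p\ge n-K+1\ge(2n-4)/3$. Hence $p\ge5$ and $n\le\frac32p+2\le\binom p2+1$.

If $w\ge3$, then (5) and Pascal's identity give $p\ge\binom{K-1}{w-2}+1\ge K$. Therefore
$$n-p\le\binom{K-1}{w-2}\frac{K-w+1}{w-1}\le\frac{(p-1)(p-2)}2,$$
which rearranges to $n\le\binom p2+1$.

**Step 5: choosing the sets.** If $(w,r)=(3,5)$, then $K=6$ by Step 2, and any $n$ distinct triples satisfy (C1). Indeed, (7) gives the bound $9\le2r$ for $d=2$, and (5) handles $d=3$.

Otherwise, by (9), there is a largest $d_0\in\{w-1,\dots,K-w\}$ with $M_w(d_0)\le rd_0+1$. By (6), $M_w(d)-1\le rd$ for $2\le d\le d_0$. Together with Step 2, this gives (C1) for all $d\le d_0$, whichever sets are chosen. If $d_0=K-w$, we are done.

Suppose $d_0<K-w$, and put $k=w+d_0+1\ge2w$. The maximality of $d_0$ gives
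$$\binom kw=M_w(d_0+1)>r(d_0+1)+1,\qquad\text{and so}\qquad\binom k{w-1}=\frac w{d_0+2}\binom kw>r.$$
We can therefore select:

- $r(k-w)+1$ distinct $w$-subsets of $[k]$;
- for each $s=k+1,\dots,K$, exactly $r$ distinct $w$-sets with largest element $s$.

This gives $r(K-w)+1\ge n$ sets. Keep any $n$ of them as signatures.

**Step 6: condition (C1) for $d>d_0$.** Let $z(W)$ count the signature vectors in a subspace $W$, and put $V_s=V\cap\mathbb R^{[s]}$. The dimension of $V_s$ grows by at most one at each step, and $\dim V\ge k$. We claim that some $t\in\{k,\dots,K\}$ satisfies
$$z(V_t)\le r(\dim V_t-w)+1.\tag{10}$$
If $\dim V_k=k$, take $t=k$. Otherwise some $t\ge k$ has $\dim V_t=k-1=w+d_0$, and then $z(V_t)\le M_w(d_0)\le rd_0+1$.

For $s>t$, either $V_s=V_{s-1}$, or the dimension rises by one. In the second case $z$ rises by at most $r$, because each new signature has largest element $s$. So (10) persists up to $V_K=V$, and $z(V)\le rd+1$. Excluding $f_j$ gives (C1). ∎

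## D Proofs of Theorems 5.3 and 5.4

**Lemma D.1.** *Fix a model, one of its causal orders $\prec$, and a variable $j$. Suppose the rows $i\prec j$ of $R(j)$ are linearly dependent. Then there is a line of indistinguishable models with causal order $\prec$ and distinct causal matrices, along which only the equation for $X_j$ changes. The rows are dependent in each of these cases:*

*(i) $F_i\subseteq F_j$ for some $i\prec j$;*

*(ii) more than $r(K-|F_j|)$ variables precede $j$.*

*Proof.* Take a row vector $v\ne0$, supported on $\{i\prec j\}$, with $vR(j)=0$. For $t\in\mathbb R$, form $B'$ by adding $tv$ to row $j$ of $B$, and put $A'=(I-B')C$. Then $B'$ has causal order $\prec$. The matrix $A'$ has full column rank and differs from $A$ only in the row $a'_j=a_j-tvC$.

If $j\in S_e$, then $A'_e=A_e$ and $B'_e=B_e$. If $j\notin S_e$, including when $e=0$, then $v\mu_e=0$ and $vD_e=vC$. In both cases
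$$(I-B'_e)\mu_e=\lambda_e,\qquad(I-B'_e)D_e=A'_e.$$
So the new model has the same means and response matrices.

Keep $H$, and use the noise $N'_e=(I-B'_e)(I-B_e)^{-1}N_e$. This noise is centered Gaussian and independent of $H$. It vanishes on $S_e$, differs from $N_e$ only in coordinate $j$, and is zero if $N_e$ is. By (2), $Y'_e=Y_e$ for every $e$.

In case (i), every experiment that leaves $j$ free also leaves $i$ free. Hence $v=\ell_i$ is a dependence, by (3). In case (ii), the rows outnumber the columns. ∎

**Proof of Theorem 5.3.** Suppose first that $F_i\subseteq F_j$ for some $i\ne j$. If $X_j$ has no children, it can be placed last in a causal order, and Lemma D.1(i) applies.

Otherwise the signatures are distinct and form an antichain. The LYM inequality [20] states that an antichain of subsets of $[K]$ satisfies
$$\sum_i\binom K{|F_i|}^{-1}\le1.$$
Hence some $j$, with $w=|F_j|$, has $\binom Kw\ge n$. Since $K<K^*(n,m)$, we must have $r(K-w)<n-1$. If $X_j$ has no children, place it last and apply Lemma D.1(ii). ∎

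**Proof of Theorem 5.4.** Number the variables in the given causal order. By Lemma D.1, their signatures are distinct, and
$$j-1\le r(K-|F_j|)\quad\text{for every } j.\tag{11}$$
In particular, $K\ge1$ and $n\le r(K+1)$.

Consider the last $\min(r,n)\ge n/(K+1)$ variables. Their signatures have at most $K+1$ possible sizes, so at least $n/(K+1)^2$ of them share a size $q$. These signatures are distinct, and their indices satisfy $j\ge n-r+1$. With (11), this gives
$$\binom Kq\ge\frac n{(K+1)^2},\qquad n\le r(K-q+1).$$

Put $s=\lceil2\log_2(K+1)\rceil$, $K'=K+2s$ and $w=q+s$. Then
$$\binom{K'}w\ge\binom Kq\binom{2s}s\ge2^s\binom Kq\ge n,\qquad r(K'-w)=r(K-q+s)\ge n.$$
By (1), $K^*(n,m)\le K'\le K+4\log_2(K+1)+2$. ∎
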